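# Finite temperature free fermions, Pitman's transform and asymmetric Brownian collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ free fermions in a one-dimensional harmonic trap, in the canonical ensemble, for any $N$ and any inverse temperature $0<\beta<\infty$. An explicit invertible map turns the imaginary-time paths of $N$ independent thermal oscillators into the fermion worldlines, together with an independent Mallows permutation. This map relates the gas exactly to a model in the Kardar-Parisi-Zhang (KPZ) class, namely $N$ Brownian particles whose collisions have asymmetry $q=e^{-\beta\hbar\omega}$. When the particles start from a common point, their joint law at a fixed time is that of an explicit functional of the worldlines. For arbitrary starting positions, the leading particle at a fixed time has the law of a last passage time through the independent oscillators. For this model, the fermion-KPZ correspondence therefore requires neither large $N$ nor the droplet initial condition.

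---

Spinless fermions in a harmonic well are the simplest model of a trapped cold Fermi gas. Take $\hbar$, the mass and the frequency equal to one, and let $\varphi_k$ be the oscillator eigenfunctions. At inverse temperature $\beta=1/T$, the positions of $N$ fermions have joint density

$$
P_{\rm joint}(x_1,\dots,x_N)\ \propto\sum_{0\le k_1<\dots<k_N}q^{k_1+\dots+k_N}\Big[\det_{i,j}\varphi_{k_i}(x_j)\Big]^2,\qquad q=e^{-\beta}. \tag{1}
$$

At $T=0$ this is the eigenvalue density of the Gaussian Unitary Ensemble (GUE). At $T>0$ it is that of the Moshe-Neuberger-Shapiro matrix model [1].

Dean, Le Doussal, Majumdar and Schehr [2] described how the density of the gas passes from the Gaussian of independent particles to the Wigner semicircle. For $\beta=\gamma N^{-1/3}$ and $N\to\infty$, they found that the rightmost fermion $x_{\max}$ is governed by the kernel

$$
K^{\rm ff}_\gamma(s,s')=\int_{-\infty}^{\infty}\frac{{\rm Ai}(s+u)\,{\rm Ai}(s'+u)}{1+e^{-\gamma u}}\,du . \tag{2}
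$$

They observed that the same kernel occurs in the droplet solution of the KPZ equation, and asked whether this is an accident.

At $T=0$ there is a mechanism behind the link with KPZ. Iterating Pitman's transform [3] turns independent Brownian motions into GUE eigenvalues [4,5]. The largest eigenvalue is then a last passage time [6], or equivalently the leader in a system of Brownian particles with one-sided collisions [7].

At $T>0$, the edge limit was proved by Johansson [8] in the grand canonical ensemble and by Liechty and Wang [9] in the canonical one. The latter also noted a similarity with formulas for particle systems. Indeed, the oscillator propagator appears in the long-time law of a single particle of the asymmetric exclusion process (ASEP) with step initial data [10,11]. Imamura, Mucciconi and Sasamoto [12] gave a bijective explanation for lattice fermions, by matching the first rows of periodic Schur and $q$-Whittaker partitions. These correspondences concern one-point laws and special initial data, and the multi-point problem is left open in [12].

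Here we ask whether the gas (1) can be built from independent oscillators at the same temperature by a deterministic map. We show that it can, and that the construction gives the joint law of all the particles of a KPZ system.

*Summary of results.* Throughout, $N\ge2$ and $0<\beta<\infty$. We write $[n]=1+q+\dots+q^{n-1}$ and $[N]!=[1]\cdots[N]$. The variance of the position of one oscillator is

$$
t_\beta=\frac{1+q}{2(1-q)} .
$$

The imaginary-time path of one oscillator is the periodic solution of $dx=-x\,d\tau+dW$, where the white noise $dW$ is repeated with period $\beta$. Multiplying paths by $e^\tau$ changes neither their crossings nor their positions at $\tau=0$. We therefore work with the *line*

$$
\eta(\tau)=e^\tau x(\tau)=\int_{-\infty}^\tau e^s\,dW(s),\qquad \eta(\tau-\beta)=q\,\eta(\tau). \tag{3}
$$

The *fermion worldlines* are $N$ independent lines conditioned on $\eta_1<\dots<\eta_N$ at all times [8,13]. Their positions at $\tau=0$ form an ordered sample from (1).

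Pitman's transform of a pair of lines is

$$
P(b,a)=(b-m,\ a+m),\qquad m(\tau)=\sup_{s\le\tau}\,[b(s)-a(s)]\ \ge0 . \tag{4}
$$

Let $P_i$ be this map applied to lines $i$ and $i+1$. Start from independent lines $\eta_1,\dots,\eta_N$. In rounds $n=2,\dots,N$, apply $P_{n-1},P_{n-2},\dots,P_1$ in this order, and call the final output $\pi=(\pi_1,\dots,\pi_N)$.

Let $n-\kappa_n$ be the number of steps in round $n$ that change the lines, and put $\kappa_1=1$. Let $\sigma$ be the permutation for which $\sigma(n)$ is the $\kappa_n$-th smallest of $\sigma(1),\dots,\sigma(n)$, for every $n$.

**Theorem 1.** *The output $\pi$ has the law of the fermion worldlines. The permutation $\sigma$ is independent of $\pi$ and has the Mallows law*

$$
\Pr(\sigma)=\frac{q^{N(N-1)/2-{\rm inv}(\sigma)}}{[N]!}, \tag{5}
$$

*where ${\rm inv}$ counts inversions. The input $\eta$ is almost surely determined by $(\pi,\sigma)$.*

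Define the last passage times

$$
L_i=\sup_{s_i\le\dots\le s_{N-1}\le 0}\ \sum_{j=i}^N\big[\eta_j(s_j)-\eta_j(s_{j-1})\big], \tag{6}
$$

with $s_{i-1}=-\infty$, $s_N=0$ and $\eta_i(-\infty)=0$. Iterating (4) gives $\pi_N(0)=L_1$. Hence $x_{\max}$ has the law of $L_1$, which extends the formula of [6] to every temperature.

Next consider the Brownian particles $X_1\le\dots\le X_N$ defined by

$$
X_k(t)=y_k+B_k(t)+\Lambda_{k-1}(t)-q\,\Lambda_k(t). \tag{7}
$$

The $B_k$ are independent standard Brownian motions, and $\Lambda_0=\Lambda_N=0$. Each other $\Lambda_k$ starts at zero, is continuous and nondecreasing, and grows only when $X_k=X_{k+1}$. A collision thus pushes the left particle $q$ times as far as the right one. The system has a unique strong solution [14], and was studied as a KPZ model by Sasamoto and Spohn [15].

From the worldlines, define $\xi_N=\pi_N(0)=x_{\max}$ and

$$
\xi_k=\pi_N(0)-\inf_{0\le s_{N-1}\le\dots\le s_k}\ \sum_{j=k}^{N-1}\big[\pi_{j+1}(s_j)-\pi_j(s_j)\big],\qquad k<N. \tag{8}
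$$

**Theorem 2.** *If $y_1=\dots=y_N=0$, then*

$$
\big(X_1(t_\beta),\dots,X_N(t_\beta)\big)\overset{d}{=}(\xi_1,\dots,\xi_N). \tag{9}
$$

**Theorem 3.** *For any $y_1\le\dots\le y_N$ and any fixed $t>0$,*

$$
X_N(t)\overset{d}{=}\max_i\Big(y_i+\sqrt{t/t_\beta}\;L_i\Big)=\max_i\Big(y_i+\sqrt{t/t_\beta}\;\xi_{\sigma(i)}\Big), \tag{10}
$$

*where the second equality holds almost surely.*

For $q=0$ a variational formula like (10) holds path by path, because each particle ignores those ahead of it. For $q>0$ the particles push in both directions. Theorem 3 says that the formula survives in law, provided the environment is made self-similar as in (3).

We note two consequences for $y=0$. First, Theorem 2(b) of [9] states that for $\beta=\gamma N^{-1/3}$,

$$
\Pr\big(\sqrt2\,x_{\max}\le2\sqrt N+sN^{-1/6}\big)\underset{N\to\infty}{\longrightarrow}\det(I-K^{\rm ff}_\gamma)_{L^2(s,\infty)} .
$$

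By (9) and Brownian scaling, the same limit holds with $X_N(2t_\beta)$ in place of $\sqrt2\,x_{\max}$.

Second, run (7) from the origin with $N'\ge N$ particles. Independently, draw levels $0\le k_1<\dots<k_N<N'$ with Boltzmann weight $q^{k_1+\dots+k_N}$. Then

$$
x_{\max}\overset{d}{=}X_{k_N+1}(t_\beta). \tag{11}
$$

So the rightmost fermion has the law of the colliding particle indexed by the highest occupied level. If $N'\to\infty$, and then $N\to\infty$ with $\beta=\gamma N^{-1/3}$, the variable $\beta(k_N-N)+\ln\beta$ has a Gumbel limit. The random index in (11) is thus a finite-$N$ counterpart of the double exponential in the KPZ generating function of [2].

These one-point consequences are close to the formulas of [9–11]. What is new, to our knowledge, is Theorem 1, the joint law (9), and the formula (10) for general $y$.

*From oscillators to fermions.* For two lines, (4) fixes the ordered pairs and maps the crossed pairs bijectively onto the ordered ones. Pitman's theorem, applied over one period, shows that this bijection multiplies probabilities by exactly $q$. Each effective step of the algorithm therefore contributes a constant factor, which gives (5) and the independence of $\sigma$ and $\pi$.

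Our map is a relative of the periodic Pitman transform of Corwin, Gu and Sorensen [16]. Their paths repeat up to an additive constant, and their transform preserves a product measure. Ours repeat up to a multiplicative constant, which produces the factor $q$.

*From fermions to colliding particles.* Replacing time $0$ by $\tau$ in (8) defines paths $\xi_k(\tau)$. We show that the last input line $\eta_N$ is one of them, and that its rank is independent of all of them. The increments of every $\xi_k$ can then be computed by Gaussian integration by parts in $\eta_N$.

The mixed second derivatives in this computation cancel in pairs, leaving the heat equation. Continuity when two ranks are exchanged requires the boundary condition $\partial_{k+1}=q\,\partial_k$, which is the collision rule in (7). Complete proofs are in the Supplementary Material.

We have constructed the thermal Fermi gas from independent oscillators, and identified the Boltzmann factor $e^{-\beta}$ with the asymmetry of a KPZ particle system at every $N$. The identities hold at a fixed time, and (10) concerns only the leading particle. The proofs use the harmonic form of the trap. We have not carried out the limit from (9) and (10) to the continuum KPZ equation. It would be interesting to find a formula like (10) for ASEP itself.

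---

# Supplementary Material

This supplement contains the proofs of Theorems 1–3 and of Eq. (11).

## I. Two lines

Let $\mathcal E$ be the space of continuous functions $f:\mathbb R\to\mathbb R$ with $f(\tau-\beta)=qf(\tau)$, and let $\mu$ be the law of (3) on $\mathcal E$. Inequalities between functions are meant at all times.

Under $\mu$, the increments over $[-\beta,0]$ are those of a standard Brownian motion $B$, and they determine the line:

$$
\eta(\tau)=qz+B\Big(\frac{e^{2\tau}-q^2}{2}\Big),\qquad z=\eta(0)=\frac{B(t_0)}{1-q},\qquad t_0=\frac{1-q^2}{2}. \tag{S1}
$$

Given $z$, the line on $[-\beta,0]$ is therefore a time-changed Brownian bridge from $qz$ to $z$.

For $f\in\mathcal E$, put

$$
\Theta f(\tau)=\min\Big(\max_{[\tau-\beta,\tau]}f,\ \max_{[\tau,\tau+\beta]}f\Big). \tag{S2}
$$

This is a monotone map of $\mathcal E$ into itself. The second maximum is $q^{-1}$ times the first, so

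$$
\Theta f(\tau)=\begin{cases}\sup_{s\le\tau}f(s)&\text{if $f$ takes a positive value},\\[2pt] \sup_{s\ge\tau}f(s)&\text{if } f\le0.\end{cases} \tag{S3}
$$

Define

$$
T_ab=a+\Theta(b-a),\qquad S(b,a)=\big(b-\Theta(b-a),\ T_ab\big).
$$

Call $(b,a)$ *ordered* if $b<a$, and *crossed* if $b-a$ takes a positive value. The remaining pairs form a $\mu^{\otimes2}$-null set, since the maximum of a Brownian bridge has no atoms. The map $P$ is the identity on ordered pairs and equals $S$ on crossed pairs.

We will use the following fact several times. Let $w\in\mathcal E$ take a positive value, and let $m=\Theta w$. Then $m$ is unbounded and increases only where $w=m$. Hence

$$
\text{for each $\tau$ there is a first $s\ge\tau$ with $w(s)=m(s)$, and then $m(s)=m(\tau)$.} \tag{S4}
$$

**Lemma 1.** *The map $S$ is an involution exchanging ordered and crossed pairs. For any Borel set $A$ of ordered pairs, $\mu^{\otimes2}(SA)=q^{-1}\mu^{\otimes2}(A)$.*

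*Proof.* Let $(b,a)$ be crossed, with $w=b-a$ and $m=\Theta w$. The new gap is $2m-w\ge m>0$. By (S4), its infimum over $[\tau,\infty)$ is $m(\tau)$. So the new pair is ordered, and a second application of $S$ restores $(b,a)$.

Now let $(b,a)$ be ordered, with $f=a-b$ and $J(\tau)=\inf_{s\ge\tau}f(s)>0$. The new pair is $(b+J,a-J)$, with difference $2J-f\le J$. At the last $s\le\tau$ with $f(s)=J(\tau)$, this difference equals $J(\tau)$. Its running supremum is therefore $J$. So the new pair is crossed, and $S$ again restores $(b,a)$.

For the second assertion we use Pitman's theorem [3] in the following form. Put

$$
R(t)=B(t)-2\min_{[0,t]}B,\qquad r=R(t_0),\qquad I=-\min_{[0,t_0]}B,\qquad \underline R(t)=\min_{[t,t_0]}R .
$$

Given $R$, the variable $I$ is uniform on $[0,r]$. Moreover $-\min_{[0,t]}B=\min(I,\underline R(t))$, so that $B=R-2\min(I,\underline R)$.

The sum $a+b$ is fixed by $S$ and is independent of $\omega=(a-b)/\sqrt2$, which has law $\mu$. Represent $\omega$ by (S1), so that $(1-q)z=r-2I$. Its minimum over $[-\beta,0]$ is $qz-I$. Thus the pair is ordered if $I<qr/(1+q)$, and crossed if $I>qr/(1+q)$.

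In the crossed case, $S$ replaces $\omega$ by $\omega+2\tilde m$, where $\tilde m$ is the running supremum of $-\omega$. We have $\tilde m(-\beta)=q(I-qz)$. On $[-\beta,0]$, after the time change in (S1),

$$
\tilde m-\tilde m(-\beta)=\big(\min(I,\underline R)-I'\big)_+,\qquad I'=qz+q(I-qz)=q(r-I).
$$

Since $I'<I$, the new increments are $R-2\min(I',\underline R)$. In the coordinates $(R,I)$, the map $S$ is therefore $I\mapsto q(r-I)$. It sends the crossed interval onto the ordered one and multiplies lengths by $q$. ∎

The next identity is the analogue, in $\mathcal E$, of the interchange identities for queues in series used in [16].

**Lemma 2.** *Let $(b,a)$ be crossed, let $(b',a')=S(b,a)$, and let $c\in\mathcal E$ satisfy $c<b$. Then $T_{a'}T_{b'}c=T_aT_bc$.*

*Proof.* Put

$$
w=b-a,\quad m=\Theta w,\quad f=b-c>0,\quad J(\tau)=\inf_{u\ge\tau}f(u),\quad G=\Theta(m-f).
$$

Then $T_bc=b-J$ and $T_{b'}c=b-m+G$. The claim becomes

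$$
\Theta(w-J)=m+\Theta(w-2m+G). \tag{S5}
$$

Each of $w-J$ and $m-f$ takes a positive value exactly when $w(s)>f(u)$ for some $s\le u$.

*Case 1: such $s\le u$ exist.* By (S3), $G(\tau)=\sup_{s\le u\le\tau}[w(s)-f(u)]$, and the left side of (S5) is $\max(G,m-J)$. For $u\ge\tau$,

$$
(w-2m+G)(u)\le G(u)-m(u)\le\max\big(G(\tau)-m(\tau),\,-J(\tau)\big)\le0 .
$$

So the $\Theta$ on the right of (S5) is a supremum over the future, and the right side is at most the left side.

For the reverse inequality, use (S4) and the monotonicity of $G$. They show that the supremum of $w-2m+G$ over $[\tau,\infty)$ is at least $G(v)-m(v)$, for every $v\ge\tau$. Take first $v=\tau$. Then take for $v$ a minimizer of $f$ on $[\tau,\infty)$, where $G(v)-m(v)\ge-f(v)=-J(\tau)$.

*Case 2: no such $s\le u$ exist.* Then $w-J$, $m-f$ and $w-2m+G$ are all nonpositive. At time $\tau$, the two sides of (S5) are

$$
\sup_{\tau\le s\le u}[w(s)-f(u)]\qquad\text{and}\qquad\sup_{\tau\le s\le u}[m(\tau)+w(s)-2m(s)+m(u)-f(u)].
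$$

It suffices to check that, for each $u\ge\tau$,

$$
\max_{[\tau,u]}w=m(\tau)+m(u)+\max_{[\tau,u]}(w-2m).
$$

This is clear if $m(u)=m(\tau)$. Otherwise the first maximum is $m(u)$, and the second is $-m(\tau)$ by (S4). ∎

## II. From $N$ independent lines to fermions

### Proof of Theorem 1

Let $\mathcal O_n=\{\pi\in\mathcal E^n:\pi_1<\dots<\pi_n\}$, and let $S_j$ be $S$ acting on lines $j$ and $j+1$. Consider round $n$, applied to $(\rho,a)\in\mathcal O_{n-1}\times\mathcal E$.

For $1\le k\le n$, let $D_k$ be the set of inputs for which steps $n-1,\dots,k$ meet crossed pairs and, if $k>1$, step $k-1$ meets an ordered pair. On $D_k$ all later steps do nothing, because $\rho$ is ordered. So $\kappa_n=k$, and the round acts as $S_k\cdots S_{n-1}$. We claim that it is a bijection from $D_k$ onto $\mathcal O_n$. This is trivial for $k=n$, so let $k<n$.

Take an input in $D_k$, and let $m_j>0$ be the shift at step $j$. For $k\le j\le n-2$,

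$$
m_j(\tau)=\max_{s\le\tau}\,(\rho_j-\rho_{j+1}+m_{j+1})(s)<m_{j+1}(\tau).
$$

With $m_{k-1}=0$, the output has $\pi_j=\rho_j-m_j+m_{j-1}<\rho_j$ for $k\le j<n$. Also $\pi_{j+1}\ge\rho_j$, because the upper output in (4) dominates both inputs. Finally, $\pi_1<\dots<\pi_k$ by the definition of $D_k$. Hence $\pi\in\mathcal O_n$.

Conversely, take $\pi\in\mathcal O_n$ and apply $S_k,\dots,S_{n-1}$ in this order. Every pair met is ordered. With $J_{k-1}=0$, the shifts are

$$
J_j(\tau)=\min_{s\ge\tau}\,(\pi_{j+1}-\pi_j+J_{j-1})(s)>J_{j-1}(\tau).
$$

For $k\le j<n$, the resulting lines $\rho_j=\pi_j-J_{j-1}+J_j$ satisfy $\pi_j<\rho_j\le\pi_{j+1}$. The lines below $k$ are unchanged. Hence $\rho\in\mathcal O_{n-1}$, and by Lemma 1 the result lies in $D_k$. This proves the claim.

By Lemma 1 and Fubini's theorem, each $S_j$ preserves null sets, so the $D_k$ cover almost all of $\mathcal O_{n-1}\times\mathcal E$. For the same reason, the preimage in $D_k$ of a Borel set $A\subset\mathcal O_n$ has measure $q^{-(n-k)}\mu^{\otimes n}(A)$. Induction on the rounds gives

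$$
\Pr\big(\pi\in A,\ \kappa_n=k_n\text{ for all }n\big)=q^{-\sum_n(n-k_n)}\,\mu^{\otimes N}(A),\qquad A\subset\mathcal O_N. \tag{S6}
$$

Thus $\pi$ has the law $\mu^{\otimes N}$ conditioned on $\mathcal O_N$. The $\kappa_n$ are independent of each other and of $\pi$, with $\Pr(\kappa_n=k)=q^{k-1}/[n]$. Since ${\rm inv}(\sigma)=\sum_n(n-\kappa_n)$, Eq. (5) follows. Each round is invertible given $\kappa_n$, so $(\pi,\sigma)$ determines $\eta$. ∎

For completeness, we recall why $\pi(0)$ has the law (1). Let $p$ be the centered Gaussian density of variance $t_0$. By (S1) and the Karlin-McGregor formula [17], the density of $\pi(0)$ on $x_1<\dots<x_N$ is proportional to $\det[p(x_j-qx_i)]$. Mehler's formula reads

$$
p(x'-qx)=e^{(x^2-x'^2)/2}\sum_{k\ge0}q^k\varphi_k(x)\varphi_k(x').
$$

The exponential factors cancel in the determinant, and the Cauchy-Binet formula gives (1).

### The paths $\xi_k$

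In the spirit of the multi-line queues of [18], define the *labels* of $\eta\in\mathcal E^n$ by

$$
\ell_i(\eta)=T_{\eta_n}\cdots T_{\eta_{i+1}}\eta_i,\qquad \ell_n(\eta)=\eta_n .
$$

For $\pi\in\mathcal O_N$, put $\xi_k(\cdot)=\ell_k(\pi)$. Only the second case of (S3) occurs in this composition. So $\xi_k(\tau)$ is given by (8) with time $0$ replaced by $\tau$. In particular $\xi_k(0)=\xi_k$, and $\xi_1(\cdot)<\dots<\xi_N(\cdot)$.

**Lemma 3.** *Almost surely, for every $i$,*

$$
\ell_i(\eta)=\xi_{\sigma(i)}(\cdot)\qquad\text{and}\qquad L_i=\max_{j\ge i}\xi_{\sigma(j)}. \tag{S7}
$$

*Proof.* Consider a step $S_j$ in round $n$, which sends a crossed pair $(b,a)$ to $(b',a')$. At that moment, lines $1,\dots,j$ are still $\rho_1<\dots<\rho_j=b$. The step has the following effect on the labels of the first $n$ lines.

- It exchanges labels $j$ and $j+1$, since $T_ab=a'$ and $T_{a'}b'=a$ by Lemma 1.
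- It fixes the labels $i>j+1$, which do not involve these two lines.
- It fixes the labels $i<j$, by Lemma 2 with $c=T_{\rho_{j-1}}\cdots T_{\rho_{i+1}}\rho_i\le\rho_{j-1}<b$.

So round $n$ moves the label $\eta_n$ from position $n$ to position $\kappa_n$, and keeps the relative order of the others. Induction on $n$ gives the first identity.

In (6), adding a line $a$ acts on the passage time, viewed as a function $b$ of its endpoint, by

$$
b\ \longmapsto\ a+\sup_{s\le\,\cdot}\,(b-a)(s)=\max(T_ab,\,a).
$$

At each stage the labels are totally ordered, and $T_a$ is monotone. Hence $T_a$ commutes with taking a maximum of labels. By induction, $L_i=\max_{j\ge i}\ell_j(\eta)(0)$. ∎

In particular, write $\kappa=\kappa_N=\sigma(N)$. Then

$$
\eta_N=\xi_\kappa(\cdot),\qquad \kappa\text{ is independent of }\xi(\cdot),\qquad p_k:=\Pr(\kappa=k)=\frac{q^{k-1}}{[N]}. \tag{S8}
$$

## III. The heat equation

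Let $\mathcal W=\{x\in\mathbb R^N:x_1\le\dots\le x_N\}$. Let $\mathcal G$ be the class of $g\in C^3(\mathbb R^N)$ that are bounded, with bounded derivatives up to order three, and satisfy

$$
\partial_{k+1}g=q\,\partial_kg\quad\text{on }\mathcal W\cap\{x_k=x_{k+1}\},\qquad 1\le k<N. \tag{S9}
$$

**Proposition 4.** *The vector $\xi=\xi(0)$ is integrable, and for every $g\in\mathcal G$,*

$$
\mathbb E[\xi\cdot\nabla g(\xi)]=t_\beta\,\mathbb E[\Delta g(\xi)] .
$$

*Proof.* By (S8), $\mathbb E|\xi_k|\le p_k^{-1}\mathbb E|\eta_N(0)|<\infty$. For small $\varepsilon>0$, we compute

$$
A_\varepsilon=\mathbb Eg(\xi(\varepsilon))-\mathbb Eg(\xi(0))
$$

in two ways.

*Step 1: stationarity.* Periodic white noise is invariant under time shifts, so $\eta(\cdot+\varepsilon)\overset d=e^\varepsilon\eta$. All our maps commute with time shifts and with multiplication by positive constants. Hence $\xi(\varepsilon)\overset d=e^\varepsilon\xi$, and

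$$
A_\varepsilon/\varepsilon\to\mathbb E[\xi\cdot\nabla g(\xi)]. \tag{S10}
$$

*Step 2: reduction to one Gaussian variable.* Write $a=\eta_N$ and $Z=a(\varepsilon)-a(0)$. The variable $Z$ is a centered Gaussian of variance $v=(e^{2\varepsilon}-1)/2$.

By (S8), an expectation involving only $\xi(\cdot)$ can be computed conditionally on $\kappa=k$, and on that event $\xi_k(\varepsilon)-\xi_k(0)=Z$. This gives $\mathbb E|\xi_k(\varepsilon)-\xi_k(0)|^3=O(\varepsilon^{3/2})$. The trapezoidal rule for $g(\xi(\varepsilon))-g(\xi(0))$ then yields

$$
A_\varepsilon=\tfrac12\,\mathbb E\big[(H_0+H_\varepsilon)Z\big]+O(\varepsilon^{3/2}),\qquad H_\tau=\frac{\partial_\kappa g(\xi(\tau))}{p_\kappa}. \tag{S11}
$$

*Step 3: integration by parts.* Decompose $a=\tilde a+Zh$, with $\tilde a$ independent of $Z$. Here $h\in\mathcal E$ has derivative $e^{2\tau}/v$ on $[0,\varepsilon]$ and is constant on $[\varepsilon,\beta]$. Since $h(\varepsilon)-h(0)=1$ and $h(0)=qh(\beta)$,

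$$
h=\frac q{1-q}\ \text{ on }[\varepsilon-\beta,0],\qquad h=\frac1{1-q}\ \text{ on }[\varepsilon,\beta]. \tag{S12}
$$

Fix $\tilde a$ and the first $N-1$ lines. Let $b_1<\dots<b_{N-1}$ be the labels of those lines, in increasing order. By Lemma 3, $\xi(\tau)$ is the increasing rearrangement of

$$
a(\tau),\ T_ab_1(\tau),\ \dots,\ T_ab_{N-1}(\tau),
$$

and $\kappa$ is the rank of $a(\tau)$. We use this description for every value of $Z$. By (S2), these numbers are Lipschitz in $Z$ for $\tau\in\{0,\varepsilon\}$, with a constant depending only on $q$.

The rank $\kappa$ jumps as $Z$ varies, but $H_\tau$ does not. Indeed, $p_{k+1}=qp_k$, so (S9) and the bound on second derivatives give

$$
\Big|\frac{\partial_jg(x)}{p_j}-\frac{\partial_kg(x)}{p_k}\Big|\le C\,|x_j-x_k|,\qquad x\in\mathcal W .
$$

For adjacent indices this follows by moving $x_k$ and $x_{k+1}$ to their midpoint. The general case follows by summing.

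Now suppose that two values of $Z$ give vectors $x,x'$ and ranks $k,k'$. Then $|x_k-x_{k'}|\le|x_k-x'_{k'}|+|x-x'|$, and $x_k-x'_{k'}$ is the change in $a(\tau)$. So $H_\tau$ is well defined at ties and is Lipschitz in $Z$, with a deterministic constant independent of $\varepsilon$. Gaussian integration by parts gives

$$
\mathbb E[H_\tau Z]=v\,\mathbb E[\partial_ZH_\tau]. \tag{S13}
$$

*Step 4: the derivative.* Let $E_\varepsilon$ be the event that, for each $j$, the maximum of $b_j-a$ over $[-\beta,\varepsilon]$ is nonzero and is attained only in $(\varepsilon-\beta,0)$.

By (S8) applied to $N-1$ lines, the law of $b_j$ is absolutely continuous with respect to $\mu$. Also, $b_j$ is independent of $a$. The Brownian bridge description then shows that, almost surely, the maximum of $b_j-a$ over $[-\beta,0]$ is nonzero and is not attained at an endpoint. By continuity, $\Pr(E_\varepsilon)\to1$.

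On $E_\varepsilon$, the rank $\kappa$ is locally constant in $Z$. By (S12), the maxima of $b_j-a$ over $[-\beta,0]$ and over $[\varepsilon-\beta,\varepsilon]$ both have derivative $-q/(1-q)$ in $Z$. Therefore, at times $0$ and $\varepsilon$, the derivative of $\Theta(b_j-a)$ is $-q/(1-q)$ if $T_ab_j>a$, and $-1/(1-q)$ if $T_ab_j<a$. Adding $\partial_Za(\tau)=h(\tau)$, we obtain

$$
\begin{array}{c|ccc}
 & j<\kappa & j=\kappa & j>\kappa\\ \hline
\partial_Z\,\xi_j(0) & -1 & q/(1-q) & 0\\
\partial_Z\,\xi_j(\varepsilon) & 0 & 1/(1-q) & 1
\end{array}
$$

Outside $E_\varepsilon$, the derivative $\partial_ZH_\tau$ is uniformly bounded by Step 3. We now combine (S11) and (S13), using $v/\varepsilon\to1$ and the independence in (S8):

$$
\frac{A_\varepsilon}\varepsilon\ \longrightarrow\ \sum_{k=1}^N\mathbb E\Big[t_\beta\,\partial_k^2g(\xi)+\frac12\sum_{j>k}\partial_j\partial_kg(\xi)-\frac12\sum_{j<k}\partial_j\partial_kg(\xi)\Big].
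$$

The mixed derivatives cancel in the sum over $k$. Comparison with (S10) completes the proof. ∎

## IV. Identification with the colliding particles

We need three elementary properties of (7).

- In Itô's formula for $g(X)$, the collision terms are $\sum_k(\partial_{k+1}-q\partial_k)g(X)\,d\Lambda_k$.
- These terms vanish for $g=\sum_kq^kx_k^2$, so $X(t)$ is square integrable. Solving (7) for $\Lambda$ then gives $\mathbb E\Lambda_k(t)<\infty$.
- Each gap has quadratic variation $2t$, so by the occupation formula it spends zero time at $0$. For $y=0$, the scaling $X(t)\overset d=\sqrt t\,X(1)$ then shows that $X(1)$ has distinct coordinates almost surely.

For $x\in\mathbb R^N$, write $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(N)})$. The average over $\sigma$ in the next lemma plays the role of the self-duality functions of [15,19].

**Lemma 5.** *Let $\zeta$ be an integrable random vector with $\zeta_1<\dots<\zeta_N$ almost surely. Suppose that*

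$$
\mathbb E[\zeta\cdot\nabla g(\zeta)]=\mathbb E[\Delta g(\zeta)]\qquad\text{for all }g\in\mathcal G. \tag{S14}
$$

*Let $\sigma$ be independent of $\zeta$, with law (5). Then, for all $y\in\mathcal W$ and $t>0$, the system (7) satisfies*

$$
X_N(t)\overset d=\max_i\big(y_i+\sqrt t\,\zeta_{\sigma(i)}\big).
$$

*Proof.* Fix $\phi\in C_c^\infty(\mathbb R)$, and a smooth probability density $\chi$ with compact support in the interior of $\mathcal W$. For $\delta>0$, put

$$
\Phi_\delta(v)=\int\chi(w)\,\phi\big(\max_i(v_i+\delta w_i)\big)\,dw,\qquad u_\delta(t,y)=\mathbb E\,\Phi_\delta(y+\sqrt t\,\zeta_\sigma).
$$

The function $\Phi_\delta$ is smooth, and bounded together with all its derivatives. So $u_\delta$ is $C^{1,2}$ on $(0,\infty)\times\mathbb R^N$. Moreover, $|\partial_i\Phi_\delta|\le\sup|\phi'|$.

On the support of $\chi$ we have $w_1<\dots<w_N$. It follows that

$$
\partial_i\Phi_\delta(v)=0\quad\text{if }v_i\le v_j\text{ for some }j>i, \tag{S15}
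$$

and that

$$
\lim_{\delta\to0}\partial_i\Phi_\delta(v)=\phi'\big(\max_jv_j\big)\,\mathbf 1\{i=i^*(v)\}, \tag{S16}
$$

where $i^*(v)$ is the largest index at which $v$ is maximal.

*The equation.* Fix $y\in\mathcal W$ and $t>0$, and let

$$
g(x)=\sum_\sigma\Pr(\sigma)\,\Phi_\delta(y+\sqrt t\,x_\sigma).
$$

We check that $g\in\mathcal G$. Suppose that $x_k=x_{k+1}$. Take $\sigma$ with $\sigma(i)=k$ and $\sigma(j)=k+1$, where $i<j$, and pair it with the permutation $\sigma'$ in which these two values are exchanged. Then $\Pr(\sigma)=q\Pr(\sigma')$.

Both permutations give the same argument $v$, and $v_i\le v_j$. By (S15), the pair contributes $\sqrt t\,\Pr(\sigma)\,\partial_j\Phi_\delta(v)$ to $\partial_{k+1}g$, and $\sqrt t\,\Pr(\sigma')\,\partial_j\Phi_\delta(v)$ to $\partial_kg$. So (S9) holds. Applying (S14) to $g$ gives

$$
\partial_tu_\delta=\tfrac12\Delta u_\delta\qquad\text{on }(0,\infty)\times\mathcal W .
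$$

*The boundary condition.* Suppose that $y_k=y_{k+1}$. This time take $\sigma$ with $\sigma(k)<\sigma(k+1)$, and pair it with the permutation $\sigma'$ in which these two entries are exchanged. Again $\Pr(\sigma)=q\Pr(\sigma')$.

The vectors $v=y+\sqrt t\,\zeta_\sigma$ and $v'=y+\sqrt t\,\zeta_{\sigma'}$ differ by the exchange of the two coordinates $v_k<v_{k+1}$. Hence $i^*(v)\ne k$ and $i^*(v')\ne k+1$. Also, $i^*(v)=k+1$ exactly when $i^*(v')=k$. By (S16), on the face $y_k=y_{k+1}$,

$$
(\partial_{k+1}-q\,\partial_k)\,u_\delta(t,y)\to0\qquad\text{as }\delta\to0,
$$

pointwise and with a uniform bound.

*Conclusion.* For $t'<t$, Itô's formula gives

$$
\mathbb E\,u_\delta\big(t-t',X(t')\big)-u_\delta(t,y)=\sum_{k=1}^{N-1}\mathbb E\int_0^{t'}(\partial_{k+1}-q\,\partial_k)u_\delta\big(t-s,X(s)\big)\,d\Lambda_k(s).
$$

The right side tends to zero with $\delta$, by dominated convergence. Letting $t'\to t$ afterwards, we obtain

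$$
\mathbb E\,\phi(X_N(t))=\mathbb E\,\phi\big(\max_i(y_i+\sqrt t\,\zeta_{\sigma(i)})\big).
$$

Since $\phi$ is arbitrary, the lemma follows. ∎

### Proof of Theorem 3

The class $\mathcal G$ is invariant under dilations. By Proposition 4, the vector $\zeta=\xi/\sqrt{t_\beta}$ therefore satisfies the hypotheses of Lemma 5. By Theorem 1, $\sigma$ is independent of $\zeta$. So $X_N(t)$ has the law of the last expression in (10). The second equality in (10) follows from (S7), because $y_i$ is nondecreasing in $i$. ∎

### Proof of Theorem 2

Let $\zeta'$ be the configuration at time $1$ of the system started at the origin. For $g\in\mathcal G$, Itô's formula and scaling give

$$
\frac d{dt}\,\mathbb Eg(\sqrt t\,\zeta')=\tfrac12\,\mathbb E(\Delta g)(\sqrt t\,\zeta').
$$

At $t=1$ this is (S14). Hence Lemma 5 applies both to $\zeta'$ and to $\zeta=\xi/\sqrt{t_\beta}$.

Put $M_i=\max_{j\ge i}\zeta_{\sigma(j)}$, and define $M_i'$ in the same way from $\zeta'$, with $\sigma$ independent of $\zeta'$. For $r_1\ge\dots\ge r_N$, Lemma 5 with $y=-r$ gives

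$$
\Pr(M_i\le r_i\text{ for all }i)=\Pr\big(X_N(1)\le0\big)=\Pr(M'_i\le r_i\text{ for all }i).
$$

Both $M$ and $M'$ are nonincreasing in $i$, so these probabilities determine their laws. Thus $M\overset d=M'$.

The vector $M$ is strictly decreasing exactly when $\sigma$ is the reversal, and then $M=(\zeta_N,\dots,\zeta_1)$. This event has positive probability and is independent of $\zeta$. The same holds for $M'$ and $\zeta'$. Conditioning on strict decrease gives $\zeta\overset d=\zeta'$, which is (9). ∎

### Proof of Eq. (11)

Use $N'$ lines. The passage time $L_{N'-N+1}$ involves only the last $N$ of them. By Theorem 1, it has the law of $x_{\max}$ for $N$ fermions. By (S7), it equals $\xi_{k_N+1}$, where $k_1<\dots<k_N$ are the numbers $\sigma(j)-1$ with $j>N'-N$.

The number of inversions between the first $N'-N$ positions and the last $N$ is a constant minus $\sum_ik_i$. Summing (5) over the orders within the two blocks therefore gives the set $\{k_i\}$ a weight proportional to $q^{\sum_ik_i}$. This set is independent of $\xi$, so Theorem 2 gives (11).

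Finally, for integers $n\ge N$,

$$
\sum_{0\le k_1<\dots<k_N<n}q^{\sum_ik_i}=q^{N(N-1)/2}\,\frac{[n]!}{[N]!\,[n-N]!}.
$$

Hence, as $N'\to\infty$,

$$
\Pr(k_N<n)\to\prod_{j=0}^{N-1}\big(1-q^{\,n-j}\big).
$$

Take $\beta=\gamma N^{-1/3}$ and $n=N+\lfloor(u-\ln\beta)/\beta\rfloor$. As $N\to\infty$, the terms $q^{\,n-j}$ tend to zero uniformly and their sum tends to $e^{-u}$. The product therefore tends to $\exp(-e^{-u})$, which is the Gumbel limit stated after (11). ∎
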